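# A Finiteness Principle for the Safety of Heterogeneous Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-form braking test decides whether two vehicles can avoid a collision. In a longer platoon with unequal acceleration limits, every such test can pass although a collision is unavoidable. We bound this discrepancy independently of the platoon length and of the spread of the limits. The followers are cooperating double integrators with bounded speed, in a fixed order behind an uncoordinated leader, and the initial state is arbitrary. For symmetric limits, if all pairs pass their tests, an explicit maneuver keeps the platoon safe with less than 2.22 times each follower's limit. No factor below 1.9 is possible. Our main result makes the loss arbitrarily small. For every $\varepsilon\in(0,1]$ there is $k\le\exp(O(\varepsilon^{-2}))$ such that, if every $k$ followers can be kept safe, then so can all of them once each follower's two limits are widened by $\varepsilon$ times the larger one. In the model without leader and speed bounds, actuator lag destroys both statements: for $N$ identical vehicles the worst-case factor lies between $(N-1)/(k-1)$ and its ceiling. For a common lag $\tau$ and symmetric limits, a distance margin of order $\tau^2$ restores them.

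## I. Introduction

After a cut-in or a merge, a platoon may be far from equilibrium, and the first question is whether any control can still prevent a collision. For two vehicles the answer comes from worst-case braking. Barkai, Kreiss, Varma and Morărescu [1] use it to characterize the safe set of two identical vehicles. They then show that safety propagates inductively along a string of identical vehicles initialized at equilibrium.

Much of the literature likewise reasons one pair at a time. Two-vehicle safe sets underlie the truck platooning schemes of [2], [3], and pairwise braking distances define the barrier certificates of [4]. Recent feedback laws give sufficient conditions for safety with bounded inputs [5], [6]. For the string as a whole, [7] computes inner approximations of the maximal invariant set, and [8] obtains least restrictive supervisors from monotonicity and extremal trajectories.

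With unequal limits, however, pairs do not suffice. A heavy vehicle may have to brake for its predecessor and accelerate for its follower at the same time (Section VI). Such conflicts could conceivably accumulate along the string, so that small tests would say almost nothing about a long platoon. To our knowledge, no length-independent bound on this effect is known for arbitrary limits.

In this paper we prove that the conflicts do not accumulate for double integrators. Pair tests determine the maximal safe set up to a universal factor in the acceleration limits, and for symmetric limits the best factor lies between 1.9 and 2.22. Tests on sub-platoons of bounded size determine it to any prescribed accuracy. With actuator lag, in contrast, the conflicts can accumulate linearly in $N$.

Statements of this form are called finiteness principles in the theory of Whitney extension [9]. Those for smooth selection [10] have constants that depend on the dimension of the target, which here is $N$. Versions with loss $1+\varepsilon$ can fail even for scalar functions on the plane [11]. We use none of these results, but we borrow two known devices: partitions of unity that vary slowly on a logarithmic scale [12], and shifted grids [13].

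Section II states the model and the problem. Section III derives the pair tests and a lower bound on their loss. Section IV constructs the safe maneuvers and proves the main result. Section V treats actuator lag, Section VI gives an example, and Section VII concludes.

*Notation.* We write $r^+=\max(r,0)$. Inequalities between functions of time hold for all $t\ge0$, and those between vectors hold componentwise. Bounds on derivatives hold almost everywhere.

## II. System Modeling and Problem Formulation

Consider a leader $\Sigma_0$ and followers $\Sigma_1,\dots,\Sigma_N$ with

$$\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad u_i\in[-b_i,a_i],\qquad v_i\in[0,\bar v]. \tag{1}$$

The limits $a_i,b_i>0$ are arbitrary. We put $c_i=\max(a_i,b_i)$ and call the limits *symmetric* if $a_i=b_i$.

Safety means $p_{i-1}-p_i\ge d_i$ at all times, for given distances $d_i$. In the coordinates $y_i=p_i+d_1+\dots+d_i$, it reads

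$$y_0\ge y_1\ge\dots\ge y_N .$$

Let $x_i=y_i(0)$, $w_i=v_i(0)$ and $P_i(t)=x_i+w_it$. A trajectory of $\Sigma_i$ is *admissible* if it has these initial values and obeys (1). Let $\beta_i$ be the one that brakes fully until standstill, and $\alpha_i$ the one that accelerates fully until speed $\bar v$.

**Assumption 1.** The leader may follow any admissible trajectory. The followers cooperate, and they know the state and all limits.

The *maximal safe set* consists of the states from which some causal controller keeps the platoon safe against every leader trajectory.

**Definition 1 (Plan).** A *plan* for $S\subseteq\{1,\dots,N\}$ is a family $(y_i)_{i\in S}$ of admissible trajectories such that $y_i\le\beta_0$ for $i\in S$, and $y_i\ge y_j$ for $i<j$ in $S$.

The set $S$ need not be consecutive. It keeps the coordinates $y_i$, so the room taken by omitted vehicles is still counted. In a plan *with modified limits*, only the followers' input bounds change.

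**Problem 1.** Suppose every set of at most $k$ followers has a plan. Determine how much the limits must be widened for the whole platoon to have a plan:

1. when $k=2$;
2. when $k$ is large but independent of $N$ and of the limits;
3. when the actuators have a lag.

## III. Worst-Case Braking and Pairwise Safety

### A. The Pair Tests

**Proposition 3.1.** A state lies in the maximal safe set if and only if the whole platoon has a plan. Such a state passes the *pair tests*

$$\beta_j\le\alpha_i\quad(1\le i<j\le N),\qquad \beta_j\le\beta_0\quad(1\le j\le N). \tag{2}$$

These are equivalent, respectively, to

$$x_i-x_j\ge\frac{\big((w_j-w_i)^+\big)^2}{2(a_i+b_j)},\qquad x_0-x_j\ge\ell_j, \tag{3}$$

where

$$\ell_j=\begin{cases}\dfrac{(w_j-w_0)^2}{2(b_j-b_0)}&\text{if } w_j>w_0\text{ and } w_j/b_j<w_0/b_0,\\[2mm] \Big(\dfrac{w_j^2}{2b_j}-\dfrac{w_0^2}{2b_0}\Big)^+&\text{otherwise.}\end{cases}$$

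*Proof.* Every admissible trajectory of $\Sigma_i$ lies between $\beta_i$ and $\alpha_i$. A plan is therefore safe against every leader trajectory, and it implies (2). Conversely, a safe controller facing $y_0=\beta_0$ produces a plan.

The difference $\beta_j-\alpha_i$ increases only until the two speeds meet, which happens before either speed saturates. This gives the first formula. The relative speed $\dot\beta_j-\dot\beta_0$ changes sign at most once. It goes from positive to negative exactly in the first case of $\ell_j$, and then $\beta_j-\beta_0$ is largest at the crossing. Otherwise it is largest at $t=0$ or at standstill. ∎

For $j=1$ and $b_1=b_0$, the second test is the safe set of [1].

### B. A Lower Bound on Their Loss

**Proposition 3.2.** For every $\lambda\in(0,1.9)$ there is a platoon with symmetric limits that passes all pair tests but has no plan with limits $\lambda a_i$.

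*Proof.* Let $X=1/64.6$ and $\sigma_i=\sigma_0e^{i\delta}$, where $\delta>0$ and $N$ are chosen below. Set

$$x_i=-X\sigma_i^5,\qquad w_i=\sigma_i,\qquad a_i=b_i=\sigma_i^{-3}.$$

Take $\sigma_0$ so small that $w_N\le\bar v$, and place the leader so far ahead that its tests hold.

With $r=\sigma_j/\sigma_i>1$, the first test in (3) reads

$$F(r):=r^{-3}+r^{-2}+r^{-1}+2+2r+r^2+r^3+r^4\ \ge\ 32.3\,(r-1).$$

The function $F$ is convex, $F(1.695)>22.53$, and $32.3<F'(1.695)<32.4$. Its tangent at $1.695$ is thus positive at $r=1$ and has slope above $32.3$. Hence all tests pass.

Suppose there is a plan with limits $\lambda a_i$. Then

$$4t\dot y_i(t)-5y_i(t)=-5x_i-w_it+\int_0^t(5s-t)u_i(s)\,ds\le-5x_i-w_it+1.7\lambda a_it^2 .$$

Let $\kappa=1/(3.4\lambda)$ and $G_i(s)=(\sigma_ie^s)^{-5}\,y_i\big(\kappa(\sigma_ie^s)^4\big)$. The last inequality gives

$$G_i'(s)\le e^{-5s}\big(5X-\kappa e^{4s}+1.7\lambda\kappa^2e^{8s}\big).$$

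At $s=0$ the right side equals $1/12.92-1/(6.8\lambda)<0$. So there are $\delta,\mu>0$, depending only on $\lambda$, with $G_i(\delta)\le G_i(0)-\mu$.

Since $y_{i+1}\le y_i$, we have $G_{i+1}(0)\le G_i(\delta)\le G_i(0)-\mu$. But $|G_i(0)|\le X+\kappa+\lambda\kappa^2/2$ for all $i$. This is a contradiction for large $N$. ∎

## IV. Control Design for the Whole Platoon

Both designs first build curves that are correctly ordered but have corners. One order-preserving average then smooths all of them. The average does not depend on the vehicle, which is why the limits may be arbitrary.

### A. The Averaging Operator

Take knots $0<s_1<s_2<s_3$ and weights $\gamma_1,\gamma_3>0>\gamma_2$ with

$$\sum_l\gamma_l=\sum_l\gamma_ls_l=0,\qquad -\sum_l\gamma_l\ln s_l=\sum_l\gamma_ls_l\ln s_l=1. \tag{4}$$

Then $H(s)=\sum_l\gamma_l(s_l-s)^+$ is a nonnegative hat function supported on $[s_1,s_3]$. For continuous $z$, define

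$$(\mathcal Hz)(t)=\int_0^\infty z(st)\,\frac{H(s)}{s^2}\,ds .$$

We use two choices, both of which satisfy (4) by substitution:

$$(s_l)=\tfrac5{21}(1,3,27),\qquad(\gamma_l)=\frac{(12,-13,1)}{10\ln3}; \tag{5}$$

$$(s_l)=(q^{-1},1,q),\qquad(\gamma_l)=\frac{(q,-q-1,1)}{\delta(q-1)},\qquad q=e^\delta,\ \ 0<\delta\le1. \tag{6}$$

**Lemma 4.1.**

1. The operator $\mathcal H$ preserves order and fixes affine functions. Moreover, $\mathcal H\beta\le\beta$ for concave $\beta$.
2. If $z$ is Lipschitz with slope in $[0,\bar v]$, so is $\mathcal Hz$.
3. For $t>0$, $(\mathcal Hz)''(t)=t^{-2}\sum_l\gamma_l\,z(s_lt)$.
4. If $P$ is affine and $|z-P|\le Ct^2$, then $\mathcal Hz$ has a bounded second derivative and the same initial position and speed as $P$.

*Proof.* Integrating by parts twice, (4) gives $\int H/s^2=\int H/s=1$. So $H/s^2$ is a probability density with mean one. Item 1 follows, the last claim by Jensen's inequality. Item 2 follows from $(\mathcal Hz)'(t)=\int\dot z(st)H(s)s^{-1}ds$.

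For item 3, substitute $\sigma=st$. Locally in $t$, and for small $\sigma_0>0$,

$$(\mathcal Hz)(t)=\sum_l\gamma_l\int_{\sigma_0}^{s_lt}(s_lt-\sigma)\,z(\sigma)\,\sigma^{-2}\,d\sigma .$$

Differentiating twice gives the formula. Finally, $\mathcal Hz-P=\mathcal H(z-P)=O(t^2)$, and its second derivative is bounded by item 3. This proves item 4. ∎

### B. Safety from the Pair Tests

Let $z_i=\max_{j\ge i}\beta_j$, the envelope of the braking curves of $\Sigma_i$ and all vehicles behind it. The proposed input is

$$u_i(t)=\frac{12\,z_i(5t/21)-13\,z_i(5t/7)+z_i(45t/7)}{(10\ln3)\,t^2},\qquad t>0. \tag{7}$$

At each time, one sweep from the tail computes all $N$ inputs, with each vehicle passing three numbers forward. Put

$$C_+=\frac{1235}{588\ln3}\approx1.912,\qquad C_-=\frac{65}{196\ln3}\approx0.302 .$$

**Theorem 4.2.** If all pair tests hold, then (7) generates a plan for the whole platoon with

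$$-(C_+b_i+C_-a_i)\le u_i\le C_+a_i+C_-b_i .$$

For symmetric limits, $|u_i|<2.22\,a_i$.

*Proof.* The functions $z_i$ are ordered and have slopes in $[0,\bar v]$. By (2), $z_i\le\beta_0$ and $\beta_i\le z_i\le\alpha_i$. Hence

$$-b_it^2/2\le z_i(t)-P_i(t)\le a_it^2/2. \tag{8}$$

Let $y_i=\mathcal Hz_i$ with the choice (5). By Lemma 4.1, the $y_i$ are ordered, have the prescribed initial states, and obey the speed bounds. They lie below $\beta_0$ because $\beta_0$ is concave, and their accelerations are (7).

By (4), subtracting $P_i$ from $z_i$ does not change (7). So (8) gives the stated bounds, since $\tfrac12(\gamma_1s_1^2+\gamma_3s_3^2)=C_+$ and $\tfrac12|\gamma_2|s_2^2=C_-$. ∎

**Corollary 4.3.** For symmetric limits $a=(a_1,\dots,a_N)$, let $\mathcal S(a)$ be the maximal safe set and $\mathcal P(a)$ the set defined by (3). Then

$$\mathcal S(a)\subseteq\mathcal P(a)\subseteq\mathcal S(2.22\,a).$$

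The second inclusion fails in general for any factor below $1.9$.

*Proof.* Combine Propositions 3.1 and 3.2 with Theorem 4.2. ∎

This yields a supervisor that needs no optimization. Starting in $\mathcal P(a/2.22)$, run any nominal controller until one of the tests for the limits $a/2.22$ holds with equality. Then restart the clock and apply (7), which brings the platoon safely to rest within its true limits.

### C. Main Result

Larger tests remove almost all of the loss. We first need a selection lemma whose bound does not depend on the number of sets.

**Lemma 4.4.** Let $K_1,\dots,K_n\subseteq[-1,1]^M$ be nonempty, compact and convex, and let $k=(M+2)(8M^2+1)$. Suppose every subfamily of at most $k$ sets has a selection $g_i\in K_i$ that is nonincreasing in $i$. Then there are $g_i\in K_i$ such that $g_j(m)-g_i(m)\le1/M$ for all $i<j$ and all coordinates $m$.

*Proof.* Assume $n\ge2$, and let $\omega=\min_g\max_{i<j,\,m}\big(g_j(m)-g_i(m)\big)$. By the minimax theorem, there is a probability $\pi$ on the triples $(i,j,m)$, $i<j$, such that

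$$\omega=\sum_i\mu_i,\qquad \mu_i=\min_{g\in K_i}\langle\sigma_i,g\rangle,\qquad \sigma_i(m)=\sum_{h<i}\pi(h,i,m)-\sum_{j>i}\pi(i,j,m).$$

We have $\sum_i\|\sigma_i\|_1\le2$. The partial sums $\sum_{i\le l}\sigma_i$ are nonpositive, and the full sum is zero.

Let $\delta=1/(2M^2)$. Split the indices greedily into consecutive blocks, each being a single index or having total mass $\sum\|\sigma_i\|_1\le\delta$. Any two successive blocks have total mass above $\delta$, so there are at most $8M^2+1$ blocks.

In each block, Carathéodory's theorem for cones gives weights $\theta_i\ge0$, at most $M+2$ of them nonzero, that preserve the sum of the vectors $(\sigma_i,\|\sigma_i\|_1,\mu_i)\in\mathbb R^{M+2}$. The partial sums $\Theta_l=\sum_{i\le l}\theta_i\sigma_i$ agree with the original ones at the ends of blocks. Hence every coordinate of every $\Theta_l$ is at most $\delta$, and $\Theta_n=0$.

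Let $i_1<\dots<i_r$ be the support of $\theta$. Then $r\le k$, so there is a nonincreasing selection $g$ on it. Summation by parts gives

$$\omega=\sum_i\theta_i\mu_i\le\sum_i\theta_i\langle\sigma_i,g_i\rangle=\sum_{l<r}\langle\Theta_{i_l},\,g_{i_l}-g_{i_{l+1}}\rangle\le2M\delta=\frac1M .\qquad∎$$

**Theorem 4.5 (Finiteness principle).** For every $\varepsilon\in(0,1]$ there is an integer $k(\varepsilon)\le\exp(C\varepsilon^{-2})$, with $C$ an absolute constant, that has the following property. Let $N$, $\bar v$, the limits, the distances and the state be arbitrary. If every set of at most $k(\varepsilon)$ followers has a plan, then the whole platoon has a plan with limits

$$[-b_i-\varepsilon c_i,\ a_i+\varepsilon c_i].$$

*Proof.* Set

$$L=\lceil1700/\varepsilon^2\rceil,\qquad M=\lceil Le^{3L+2}\rceil,\qquad k(\varepsilon)=(M+2)(8M^2+1).$$

Let $\mathcal K_i$ be the set of admissible trajectories of $\Sigma_i$ that lie below $\beta_0$. It is nonempty, convex, and compact for locally uniform convergence. Each $g\in\mathcal K_i$ satisfies

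$$|g(t)-P_i(t)|\le c_it^2/2,\qquad|\dot g(t)-w_i|\le c_it. \tag{9}$$

*Step 1: clusters.* Fix $n\in\mathbb Z$ and $T=e^n$. For each nonempty set $S$ of followers, fix a family $g^S\in\prod_{i\in S}\mathcal K_i$ that minimizes

$$\max\{g_j(t)-g_i(t):\ i<j\text{ in }S,\ 0\le t\le T\}.$$

Any choice will do if $|S|=1$.

Suppose all members of $S$ have $c_i\le A$ and initial states in one rectangle $[X,X+AT^2]\times[W,W+AT]$. By (9), for $g\in\mathcal K_i$ and $i\in S$, the function

$$s\mapsto\frac{g(sT)-X-WsT}{3AT^2}$$

maps $[0,1]$ into $[-1,1]$ and is $\tfrac23$-Lipschitz. Apply Lemma 4.4 to the values of these functions at $s=1/M,\dots,1$. Between these points, a difference of two of them grows by at most $4/(3M)$. Therefore

$$g^S_j-g^S_i\le7AT^2/M\quad\text{on }[0,T],\qquad i<j\text{ in }S. \tag{10}$$

*Step 2: gluing over vehicles.* For $A>0$, tile the $(x,w)$-plane by half-open rectangles with sides $AT^2$ and $AT$, translated uniformly at random. If $c_i\le A$, let $S_i$ be the set of followers $j$ with $c_j\le A$ whose initial state lies in the same tile as that of $\Sigma_i$. Define

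$$h_i^A=\mathbb E\big[g_i^{S_i}\big],\qquad g_i^n=\frac1L\int_{c_i}^{c_ie^L}h_i^A\,\frac{dA}{A}.$$

Both are finite convex combinations of elements of $\mathcal K_i$, so they lie in $\mathcal K_i$. We claim that for $i<j$ and $c=\max(c_i,c_j)$,

$$g_j^n(t)-g_i^n(t)\le34\,ct^2/L\qquad\text{for }e^{n-L-1}\le t\le e^n. \tag{11}$$

Let $D=P_i-P_j$. The pair has a plan, so $D(s)\ge-cs^2$ for all $s\ge0$ by (9). If $D(t)\ge ct^2$, then (9) gives $g_j^n(t)\le g_i^n(t)$. Otherwise $|D(t)|\le ct^2$, and since $D$ is affine,

$$0\le x_i-x_j=2D(t)-D(2t)\le6ct^2,\qquad|w_i-w_j|\le7ct .$$

Take $A\in[c,ce^L]$. As $t\le T$, the two vehicles lie in different tiles with probability at most $13c/A$. In that event, $g_j^{S_j}(t)-g_i^{S_i}(t)\le2ct^2$ by (9). Otherwise $S_i=S_j$, and (10) bounds the same difference by $7ce^{3L+2}t^2/M\le7ct^2/L$. Thus

$$h_j^A(t)-h_i^A(t)\le\Big(\frac{26c}{A}+\frac7L\Big)ct^2 .$$

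The average of the right side over $[c,ce^L]$, with measure $dA/(LA)$, is at most $33ct^2/L$.

This is the average that defines $g^n$ for the vehicle with the larger scale $c$. The other vehicle, with scale $c'\le c$, averages over $[c',c'e^L]$ instead. The two probability measures differ on any set by at most $\ln(c/c')/L$. By (9), that vehicle's values $h^A(t)$ lie in an interval of length $c't^2$. The change of measure therefore costs at most $c't^2\ln(c/c')/L\le ct^2/L$. This proves (11).

*Step 3: gluing over time.* Let $\vartheta(s)=\min(1,s^+)$ and

$$\chi_n(t)=\frac{\vartheta(n-\ln t)-\vartheta(n-L-\ln t)}{L},\qquad n\in\mathbb Z,\ t>0.$$

These functions are nonnegative, sum to one, and satisfy $\sum_n|\dot\chi_n|\le2/(Lt)$. Each $\chi_n$ vanishes outside the interval in (11). Define

$$g_i(t)=x_i+\int_0^t\sum_n\chi_n(s)\,\dot g_i^n(s)\,ds .$$

Then $g_i$ has initial state $(x_i,w_i)$ and speed in $[0,\bar v]$. Since $\sum_n\dot\chi_n=0$, (9) gives

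$$\ddot g_i=\sum_n\chi_n\ddot g_i^n+\sum_n\dot\chi_n(\dot g_i^n-w_i)\in\Big[-b_i-\frac{2c_i}L,\ a_i+\frac{2c_i}L\Big]. \tag{12}$$

Likewise, $\sum_n\chi_ng_i^n-g_i$ tends to zero as $t\to0$ and has derivative $\sum_n\dot\chi_n(g_i^n-P_i)$. Its absolute value is therefore at most $c_it^2/(2L)$. With $\eta=35/L$, (11) yields

$$g_j-g_i\le\eta(c_i+c_j)t^2\quad(i<j),\qquad g_j\le\beta_0+\eta c_jt^2. \tag{13}$$

*Step 4: restoring exact order.* Set

$$z_i(t)=\max_{j\ge i}\ \max_{0\le s\le t}\big(g_j(s)-\eta c_js^2\big).$$

These functions are ordered and have slopes in $[0,\bar v]$. Both $\beta_0$ and $g_i+\eta c_it^2$ are nondecreasing, so (13) gives

$$z_i\le\beta_0,\qquad|z_i-g_i|\le\eta c_it^2 .$$

Let $y_i=\mathcal Hz_i$ with the choice (6) and $\delta^2=\varepsilon/2$. By Lemma 4.1, the $y_i$ are ordered, lie below $\beta_0$, have the prescribed initial states, and obey the speed bounds. Moreover,

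$$\ddot y_i(t)=\int\ddot g_i(st)H(s)\,ds+t^{-2}\sum_l\gamma_l\,(z_i-g_i)(s_lt).$$

For the choice (6),

$$\int H=\frac{\sinh\delta}{\delta}\le1+\delta^2,\qquad\sum_l|\gamma_l|s_l^2=\frac{q^{-1}+1+q+q^2}{\delta(q-1)}\le\frac{12}{\delta^2}.$$

By (12), $\ddot y_i$ leaves $[-b_i,a_i]$ by at most

$$c_i\Big(\delta^2+\frac4L+\frac{12\eta}{\delta^2}\Big)\le c_i\Big(\frac\varepsilon2+\frac{844}{L\varepsilon}\Big)\le\varepsilon c_i .\qquad∎$$

**Remark 4.1.** Theorems 4.2 and 4.5 also hold with no leader and no speed bounds. Drop every condition involving $\beta_0$ or $[0,\bar v]$, let $\alpha_i,\beta_i$ be full parabolas, and take $s=t$ instead of maximizing over $s$ in Step 4. The proofs are otherwise unchanged.

## V. The Effect of Actuator Lag

In this section there is no leader and there are no speed bounds. The vehicles obey the usual third-order model with a common lag $\tau>0$:

$$\tau\dddot y_i+\ddot y_i=u_i,\qquad|u_i|\le a_i. \tag{14}$$

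The state includes the accelerations, with $|\ddot y_i(0)|\le a_i$. A plan is an ordered family of solutions. The finiteness principle now fails even for identical vehicles.

**Theorem 5.1.** Consider (14) with $a_i=a$, and let $2\le k\le N$.

1. If every $k$ vehicles have a plan, then the platoon has a plan with limit $\lceil(N-1)/(k-1)\rceil\,a$.
2. For every $0<\lambda<(N-1)/(k-1)$ there is a state in which every $k$ vehicles have a plan, but the platoon has no plan with limit $\lambda a$.

*Proof.* Rescale so that $\tau=a=1$.

For item 1, cover the platoon by $m=\lceil(N-1)/(k-1)\rceil$ windows of at most $k$ consecutive vehicles, with successive windows sharing one vehicle. The gap $y_i-y_{i+1}$ depends on the inputs only through $u_i-u_{i+1}$. Take this difference from a plan for the window containing both vehicles. Then $|u_i-u_j|\le2m$ for all $i,j$. Subtracting $\tfrac12(\max_iu_i+\min_iu_i)$ from all inputs gives $|u_i|\le m$.

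For item 2, let $\varphi(t)=e^{-t}-1+t\ge0$. The response to $u=1$ from the zero state is $\Gamma(t)=t^2/2-\varphi(t)$. It is increasing, and $\Gamma(t)/t^3$ is decreasing because $\dddot\Gamma=e^{-t}$. The impulse response from input to speed is nonnegative. So the zero-state response $f$ to any input with $|u|\le\lambda$ satisfies $|\dot f|\le\lambda\dot\Gamma$.

Choose $\xi>0$ with $\lambda(1+\xi)^3<(N-1)/(k-1)$. For $T>0$, put

$$\Delta=\frac{\xi T}{N},\qquad t_i=T+i\Delta,\qquad\mu=\frac{2\Gamma(T)}{k-1},\qquad R=\frac{\mu}{\varphi(\Delta/2)} .$$

Zero-input responses form the span of $1,t,e^{-t}$. We may thus choose the initial states so that the zero-input responses $Y_i$ satisfy $Y_N=0$ and

$$Y_i(t)-Y_{i+1}(t)=R\,\varphi(t-t_i)-\mu .$$

As $T\to0$ we have $R=O(T)$, so $|\ddot Y_i(0)|\le1$ for small $T$.

Since $\varphi(-s)\ge\varphi(s)$ for $s\ge0$, the $i$-th gap is negative only when $|t-t_i|<\Delta/2$. These intervals are disjoint and lie after $T$. Hence, for all $i<j$, we have $Y_i-Y_j\ge0$ on $[0,T]$ and $Y_i-Y_j\ge-\mu$ afterwards.

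Given $k$ vehicles, assign them constant inputs decreasing from $1$ to $-1$ in equal steps. Each of their gaps gains $2\Gamma(t)/(k-1)$, which is at least $\mu$ for $t\ge T$. So they have a plan.

Now suppose $y_i=Y_i+f_i$ is a plan for all vehicles with limit $\lambda$. Summing the inequalities $y_i(t_i)\ge y_{i+1}(t_i)$ gives

$$(N-1)\mu\le f_1(t_1)+\sum_{i=2}^{N-1}\big(f_i(t_i)-f_i(t_{i-1})\big)-f_N(t_{N-1})\le2\lambda\Gamma(t_{N-1}).$$

The right side is at most $2\lambda(1+\xi)^3\Gamma(T)$, which contradicts the choice of $\xi$. ∎

The counterexample uses very small gaps, and a fixed distance margin removes it.

**Proposition 5.2.** Consider (14) with arbitrary $a_i$. Let $(k,\lambda)$ be $(2,\,2.22)$ or $(k(\varepsilon),\,1+\varepsilon)$. Suppose every set of at most $k$ vehicles has a plan when each distance $d_i$, $i\ge2$, is increased by

$$(1+\lambda)(a_{i-1}+a_i)\,\tau^2/2 .$$

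Then the platoon has a plan with limits $\lambda a_i$ and the original distances.

*Proof.* Extend $y_i$ to $t<0$ with constant acceleration $\ddot y_i(0)$, and let $Q_i=y_i+\tau\dot y_i$. Then $\ddot Q_i=u_i$ for $t>0$, and

$$y_i(t)=\frac1\tau\int_0^\infty Q_i(t-s)\,e^{-s/\tau}\,ds .$$

The exponential density has mean $\tau$ and variance $\tau^2$, so

$$|y_i(t)-Q_i(t-\tau)|\le\tfrac12\tau^2\sup|\ddot Q_i|. \tag{15}$$

Let $m_{ij}=\tfrac12\tau^2\sum_{l=i+1}^j(a_{l-1}+a_l)$. For $i<j$ this is at least $\tfrac12\tau^2(a_i+a_j)$. In each assumed plan, $y_i-y_j\ge(1+\lambda)m_{ij}$. By (15), $Q_i-Q_j\ge\lambda m_{ij}$ on $[-\tau,\infty)$.

Apply Theorem 4.2 or 4.5, with Remark 4.1, to the double integrators $Q_i+\lambda m_{1i}$. We obtain inputs with $|u_i|\le\lambda a_i$ and $Q_i-Q_{i+1}\ge\lambda m_{i,i+1}$ on $[0,\infty)$. The same inequality holds on $[-\tau,0]$, where $Q_i$ does not depend on the input. Using (15) again gives $y_i\ge y_{i+1}$. ∎

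## VI. Numerical Example

Take three followers with symmetric limits and, in SI units,

$$a=(4,1,1),\qquad w=(2,4,7),\qquad x=(2.65,\,2.25,\,0).$$

Let $\bar v=10$, with the leader at rest at $x_0=25$.

The leader tests hold. The tests for the pairs $(1,2)$ and $(2,3)$ hold with equality, and the test for $(1,3)$ reads $2.65\ge2.5$. Nevertheless the state is unsafe. The pair $(1,2)$ forces $\Sigma_2$ to brake fully on $[0,0.4]$, while the pair $(2,3)$ forces it to accelerate fully on $[0,1.5]$.

For the maneuver (7), we have $z_2(t)=P_2(t)-t^2/2+3(t-0.75)^+$ on $[0,7]$. Hence, for $0<t\le1.05$,

$$u_2(t)=-(C_+-C_-)+\frac{3\,(45t/7-0.75)^+}{(10\ln3)\,t^2}.$$

The vehicle brakes at $1.61$ until $t=7/60$. Its input then rises to $2.15$ at $t=7/30$, within the bound of Theorem 4.2. All three followers come to rest at $y_i=24.5$, at exactly their safety distances from one another.

With a lag $\tau=0.1$ s and limits of at most $4$ m/s², the margin required by Proposition 5.2 for $k=2$ is below 13 cm per link.

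## VII. Concluding Remarks

For cooperating double integrators, the maximal safe set of a heterogeneous platoon is determined, to any prescribed accuracy in the limits, by sub-platoons whose size does not depend on its length. Pairs already determine it within a factor of about two when the limits are symmetric, and they provide an explicit safe maneuver. With actuator lag, no length-independent factor suffices unless a distance margin is added.

The bound on $k(\varepsilon)$ is far too large for computation, so Theorem 4.5 is a structural result and Theorem 4.2 is the practical one. We have not determined the optimal growth of $k(\varepsilon)$, nor the exact pairwise factor between 1.9 and 2.22. The maneuvers assume exact state information and a fixed order, and we make no claim about string stability.
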